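\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\fin}{\hfill$\diamond$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\ORS}{\mathrm{ORS}}

\begin{document}
\title{Admission Control on General Conflict Graphs Is\\Almost as Hard as Learning the Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new link asks for bandwidth in a single-hop wireless network that already serves $n$ flows. Can the request be decided much more cheaply than the capacity region can be learned? For general conflict graphs, in the worst case, it cannot. We construct networks in which every existing flow has rate $n^{-o(1)}$ and a valid schedule for these flows is public, yet deciding whether the available bandwidth is $o(1)$ or $1-o(1)$ takes $n^{2-o(1)}$ broadcast bits. This holds for randomized interactive protocols with unlimited computation, even if each link knows its own conflicts. A central controller that sees only successes and failures must cause $n^{2-o(1)}$ collisions. In both models, $O(n^2)$ suffices to learn the whole graph. When decisions are allowed a fixed additive margin, we show that the exponent of the optimal cost tends, as the margin shrinks, to one plus the exponent of Ruzsa--Szemer\'edi graphs with linear-size matchings.
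\end{abstract}

\section{Introduction}

A network that promises bandwidth to voice and video flows has to refuse the requests it cannot carry. On a wire, the bandwidth left for a new flow is found by subtraction. In a wireless network it depends on how well the existing flows could share time slots, and so on interference between links that may be far from the new one. Measuring all of this interference takes a number of tests quadratic in the size of the network, and each test can destroy packets of flows that were promised service.

Jaramillo and Ying \cite{JY} asked whether a request can be decided in a distributed way, without knowing the capacity region and without harming the existing flows. In their proposal the new link competes with a low utility weight and observes the rate that it receives. The rate controllers are local. The scheduler, however, finds a maximum-weight schedule in every slot, which is the same as optimizing a linear function over the capacity region. This leaves open whether knowledge of the region can be dispensed with altogether.

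There are reasons to hope that it can. An admission decision is a single bit, a rough answer would usually do, and the network already has a schedule that works. We show that in the worst case these advantages save almost nothing. For a network with $n$ existing flows, we prove the following.
\begin{enumerate}
\item Telling an available bandwidth of $o(1)$ from one of $1-o(1)$ can take $n^{2-o(1)}$ broadcast bits, or $n^{2-o(1)}$ collisions under success/failure feedback (Theorem~\ref{thm:main}). The existing flows have a common rate $n^{-o(1)}$ and a public schedule. Both bounds are within a factor $n^{o(1)}$ of the cost of learning the entire conflict graph.
\item If a link emits $n^{o(1)}$ bits of signaling per slot and initially knows only its own conflicts, the decision can take $n^{1-o(1)}$ slots. Every scheduler of this kind builds, on some network, a transient backlog of $n^{1-o(1)}$ packets per link at a vanishing fraction of capacity (Corollary~\ref{cor:slots}).
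\item If a fixed additive margin is allowed, the optimal cost is governed by the density of Ruzsa--Szemer\'edi graphs. In the limit of small margins we identify its exponent in these terms, and max-weight scheduling on the conflicts discovered so far attains it (Corollary~\ref{cor:exponent}).
\end{enumerate}

The lower bounds use no assumption from complexity theory. They concern general conflict graphs. The hard networks are dense and are not geometric, so the bounds do not apply to restricted models such as unit disk or primary interference.

\section{Related Work}

Available bandwidth is often estimated from local contention \cite{YK}. Ganesan \cite{Gan} bounds the capacity lost by local admission tests, and protection of active links during admission has been studied under power control \cite{SKB}. Gangrade et al.\ \cite{GGSS} test the feasibility of an unknown linear program from noisy samples. Our channels have no noise, and the only unknown is the interference.

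Max-weight scheduling attains the whole capacity region \cite{TE}. Under primary interference, any fixed fraction of the region can be attained with constant overhead \cite{SBS}. On general graphs, carrier sensing suffices for stability \cite{JW,SST}, while Shah, Tse and Tsitsiklis \cite{STT} rule out small queues for efficient schedulers under complexity assumptions. Our backlog bound is due to lack of information and holds with unlimited computation.

The closest lower bounds come from communication complexity. Near-quadratic interactive bounds are known for approximating the clique number \cite{HSSW}, and for approximating the integer chromatic number within a ratio below $4/3$ \cite{CKP}. Neither quantity determines capacity, since the largest common rate is the reciprocal of the \emph{fractional} chromatic number. Larger gaps for coloring are known against one-pass algorithms \cite{CDK,ASY}, and Ruzsa--Szemer\'edi graphs \cite{RSz} and their relatives yield one-way bounds in \cite{ASY,DGR}. An admission controller is interactive: it can try a schedule, see what fails, and try again. We know of no earlier near-quadratic interactive bound for approximating capacity at rates $n^{-o(1)}$.

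Several of our tools are borrowed. We use Behrend's sphere argument \cite{Beh}, whose geometry also underlies \cite{RSz,AMS}, and we turn consistency tests into graphs as in \cite{FGLSS}. The tests combine the row and column shares of verifiable secret sharing \cite{BGW} with the polynomial check of Aaronson and Wigderson \cite{AW}. Sparse linear systems that look satisfiable locally appear in \cite{BOT}, and the code of Lemma~\ref{lem:code} follows Siegel \cite{Sie}. Haramaty, Lee and Viola \cite{HLV} showed that bounded independence plus noise fools products and applied this to communication. Our proof of that fact follows Forbes and Kelley \cite{FK}, and we combine it with a direct-sum argument in the spirit of \cite{BJKS}. The counting argument in our upper bound is that of Behnezhad and Ghafari \cite{BG} for dynamic matching.

\section{System Model}

The links are $0,1,\dots,n$. Links $1,\dots,n$ are the \emph{incumbents}, and link $0$ requests admission. Interference is given by a conflict graph $G$ on the links. In each time slot a link may send one packet, which succeeds exactly when none of its neighbors in $G$ transmits. This is the setting of \cite{JY} with pairwise interference and reliable channels.

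\begin{definition}
A \emph{policy} is a probability distribution on the independent sets of $G$. The \emph{capacity region} $\cC(G)$ is the convex hull of their indicator vectors. When all incumbents require rate $\bar x$, the \emph{available bandwidth} is
\[
\hat x=\max\{x_0:(x_0,\bar x,\dots,\bar x)\in\cC(G)\}.
\]
\fin
\end{definition}

The demands are public, and so is one policy that meets the demands of the incumbents. We consider two ways of finding out more about $G$.

\begin{definition}
In the \emph{broadcast model}, each link knows its neighbors in $G$. The links write bits on a board that all can read, and the board determines who writes next and what the decision is. The cost is the number of bits written.

In the \emph{collision model}, a central controller chooses in each slot the links that transmit and learns which of them succeed. It may use any finite number of slots. The cost is the number of collisions, that is, of failed transmissions.
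\fin
\end{definition}

In both models shared randomness and computation are free, cost is measured in the worst case, and the decision must be right with probability at least $2/3$. All of $G$ can be learned at cost $O(n^2)$, by writing down its adjacency matrix or by trying each pair of links.

The broadcast model also covers protocols that learn by sensing. In a \emph{slotted protocol with $b$-bit signals}, each link emits one of $2^b$ signals per slot, and the signal includes whether it sends a packet. What a link observes may depend in any way on all signals, on its own list of neighbors, and on noise independent of $G$. This includes acknowledgments, carrier sensing, counting active neighbors, and control messages to any other link. Writing the signals on the board simulates $T$ slots with $(n+1)bT$ bits.

\section{Lower-Bound Framework}

We want a network with many candidate ways of improving the public schedule, each of them expensive to examine. The next definition isolates the structure required.

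\begin{definition}\label{def:template}
An \emph{$(M,\Lambda,s,t,\beta)$-template} has $M$ \emph{positions}, partitioned into $s$ \emph{layers}. Each position has at most $\Lambda$ \emph{labels}, and a \emph{state} is a position with one of its labels. The template specifies:
\begin{itemize}
\item a graph $F$ on the states, in which distinct states of the same position are adjacent;
\item disjoint sets $E_1,\dots,E_t$ of unordered pairs of states, the two states of each pair lying in different layers;
\item independent sets $A_1,\dots,A_t$ of $F$, each with one state at every position.
\end{itemize}
These must satisfy two conditions.
\begin{enumerate}
\item[(T1)] $A_i$ contains no pair from $E_j$ when $j\ne i$.
\item[(T2)] For every independent set $A$ of $F$ there is an index $i$ such that every subset of $A$ containing no pair from $E_i$ has at most $\beta M$ elements.\fin
\end{enumerate}
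\end{definition}

Thus $A_i$ is a candidate schedule that uses all layers at once, and $E_i$ holds the conflicts that could spoil it. By (T1), trying one candidate does not test the pairs of any other. By (T2), there is no large schedule if all candidates are spoiled.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C_0$ with the following property. Take an $(M,\Lambda,s,t,\beta)$-template with $M\ge2$, and a number $\eta$ such that $1/\eta$ is a positive integer and $\beta\le1-12\eta$. Put $\Phi=\Lambda\eta^{-1}\log_2M$ and assume $\Phi^{C_0}\le t\le M$. Then there are $n$ and $\bar x$ with
\[
M\le n\le(\Lambda/\eta)^{C_0}M,\qquad(\eta/\Lambda)^{C_0}\le s\bar x\le1,
\]
and two families of conflict graphs, called \emph{full} and \emph{light}, such that:
\begin{enumerate}
\item in all these graphs link $0$ conflicts with every incumbent, and one fixed policy is valid and gives every incumbent rate at least $\bar x$;
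\item in a full graph, an independent set has at most $\frac{s(\beta+\eta)}{1-\eta}\,n\bar x$ incumbents;
\item in a light graph, all incumbents can be served at rate $(1-2\eta)s\bar x$;
\item distinguishing the families costs at least $Mt/\Phi^{C_0}$ in both models.\fin
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. The main difficulty is that a large gap in capacity can usually be detected by sampling. If a light graph simply lacked the conflicts of some $E_i$, a few random tests per index would reveal it. We therefore let these conflicts encode the right-hand side of a linear system that is spread over many regions of the network. Candidate $i$ works when its system is nearly solvable, and finding this out takes about $M$ bits for each of the $t$ candidates.

\section{The Admission Control Problem}

\subsection{A Template with Many Candidates}

For Lemma~\ref{lem:transfer} to give a near-quadratic bound, $t$ must be almost as large as $M$ and $\Lambda$ must be far smaller. A label then has too few bits to name a candidate. Even so, pairwise tests between labels can force a large independent set to follow a single candidate.

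\begin{lemma}\label{lem:template}
For every large integer $\ell$ there is a template with $s=2^\ell$, $\beta=(1+2/s)/s$, $\Lambda=2^{O(\ell^5)}$ and
\[
t=2^{\ell^6}\le M\le2^{\ell^6+O(\ell^5)}.
\]
\fin
\end{lemma}

The construction is explicit and is given in Appendix~\ref{app:template}.

\subsection{The Cost of an Admission Decision}

\begin{theorem}\label{thm:main}
For arbitrarily large $n$ there are
\[
s=2^{\Theta((\log n)^{1/6})},\quad\Psi=2^{O((\log n)^{5/6})},\quad\bar x\ge1/\Psi,
\]
and families of full and light conflict graphs with the following properties. One fixed policy serves all $n$ incumbents at rate at least $\bar x$ in every graph of both families, and:
\begin{enumerate}
\item in a full graph, a policy that gives rate $x_0$ to link $0$ gives the incumbents an average rate of at most $(1+4/s)(1-x_0)\bar x$, so $\hat x\le4/s$;
\item in a light graph, all incumbents can be served at rate $s\bar x/2$, and $\hat x\ge1-2/s$;
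\item distinguishing the families takes at least $n^2/\Psi$ bits in the broadcast model, and at least $n^2/\Psi$ collisions in the collision model.\fin
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:transfer} to the template of Lemma~\ref{lem:template} with $\eta=s^{-2}$. Then $\Phi=2^{O(\ell^5)}$, so the hypotheses hold for large $\ell$. We get $\log_2n=\ell^6+O(\ell^5)$ and $\bar x\ge2^{-O(\ell^5)}$. The cost is at least $Mt/\Phi^{C_0}\ge n^22^{-O(\ell^5)}$, which proves the third claim.

In a full graph no incumbent is served while link $0$ is, and in any other slot at most
\[
\frac{1+3/s}{1-s^{-2}}\,n\bar x\le(1+4/s)\,n\bar x
\]
incumbents are served. This proves the first claim. In a light graph the incumbents can get rate $(1-2\eta)s\bar x\ge s\bar x/2$. A fraction $2/s$ of the slots therefore meets their demands, and the rest can go to link $0$.
\end{IEEEproof}

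Neither caution nor tolerance avoids this cost. A request for rate $5/s$ is infeasible in a full graph, while granting it in a light graph loads the network to at most $7/s=o(1)$ of capacity. So the bound holds for a controller that may refuse any request that would raise the load above one percent. Likewise, granting rate $1/2$ in a full graph nearly halves the average rate of the incumbents. So it also holds for a controller that may cut their rates by a third.

In \cite{JY} a new link requests the same rate $\bar x$ as the incumbents. To cover this case, replace link $0$ by $\lceil1/(2\bar x)\rceil=n^{o(1)}$ mutually conflicting copies that request $\bar x$ in turn. They all fit in a light graph and they do not all fit in a full one. Their conflicts are public, so the proof is unchanged, and these requests cost $n^{2-o(1)}$ in total. Also, consecutive values of $n$ in the proof differ by a factor $2^{O(\ell^5)}$. Adding isolated links thus extends the bounds on $\hat x$ and on the cost to every large $n$.

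\subsection{Decision Time and Backlog}

\begin{corollary}\label{cor:slots}
Consider the graphs of Theorem~\ref{thm:main} and a slotted protocol with $b$-bit signals, where $b=n^{o(1)}$.
\begin{enumerate}
\item To distinguish full from light graphs, the protocol needs $n^{1-o(1)}$ slots.
\item Suppose that, for every $T$, each incumbent receives $\lfloor4\bar xT\rfloor$ packets in the first $T$ slots. In a light graph this load is at most $8/s=o(1)$ of capacity. Yet on some light graph, at some time, the expected backlog averaged over the incumbents is at least $n^{1-o(1)}$.\fin
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows by writing the signals and the decision on the board.

For the second, let $T=\lfloor n/(4b\Psi)\rfloor$, so that $\bar xT=n^{1-o(1)}$. By time $T$ at least $3n\bar xT$ packets have arrived. In a full graph at most $2n\bar xT$ have been delivered, so the total backlog is at least $n\bar xT$. Suppose that its expectation were at most $n\bar xT/3$ in every light graph. We could then simulate $T$ slots, let each incumbent announce its backlog, and distinguish the families by Markov's inequality. This takes at most
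\[
(n+1)bT+n\lceil\log_2(T+1)\rceil\le3nbT<n^2/\Psi
\]
bits, contradicting Theorem~\ref{thm:main}.
\end{IEEEproof}

The first bound is nearly tight. With carrier sensing every link learns its neighbors in $n+1$ slots, and it can then broadcast its list at one bit per slot.

\section{Admission with a Margin}

The rates in Theorem~\ref{thm:main} tend to zero, although slowly. We now ask what a fixed accuracy costs. In \emph{admission with margin $\epsilon\in(0,1)$}, a demand vector $\mathbf x$ must be accepted if $\mathbf x+\epsilon\mathbf1\in\cC(G)$ and rejected if $\mathbf x\notin\cC(G)$. In either model, let $\mathrm{Cost}(n,\epsilon)$ be the optimal cost, in the worst case over demands, public policies and graphs.

\begin{definition}
For $0<\gamma\le1/2$, let $\RS(N,\gamma)$ be the largest number of matchings of size $\lceil\gamma N\rceil$ on $N$ vertices such that the vertex set of each matching contains no edge of any other. Their union is a \emph{Ruzsa--Szemer\'edi graph} \cite{RSz}. Define $\ORS(N,\gamma)$ in the same way for a sequence of matchings, requiring only that the vertex set of each contains no edge of an earlier one \cite{BG}.
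\fin
\end{definition}

\subsection{Scheduler and Admission Rule}

Write $N=n+1$ and $\mathbf x'=\mathbf x+\epsilon\mathbf1$, and reject at once if some $x'_l>1$. The algorithm keeps the graph $H$ of conflicts discovered so far, initially empty. It runs for $T=\lceil8\epsilon^{-2}\ln N\rceil$ phases, and phase $j$ produces a schedule $S_j$.

Phase $j$ uses exponential weights \cite{FS},
\[
w_l\propto\exp\Big(\frac\epsilon2\sum_{i<j}\big(x'_l-1\{l\in S_i\}\big)\Big),\qquad\sum_lw_l=1,
\]
and gives link $l$ a set of $\lceil Nw_l\rceil$ tokens. It repeats the following steps.
\begin{enumerate}
\item Let $S$ be a maximum-weight independent set of $H$. If $w(S)<\mathbf w\cdot\mathbf x'$, reject.
\item Start with all tokens unmatched and go through the pairs of links in $S$. Whenever both links have an unmatched token, test whether they conflict. If so, add the edge to $H$ and match as many tokens of one to tokens of the other as possible.
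\item If fewer than $\epsilon N/4$ pairs of tokens were matched, end the phase. The schedule $S_j$ consists of the links of $S$ that still have an unmatched token.
\end{enumerate}
After $T$ phases the algorithm accepts and outputs the uniform distribution on $S_1,\dots,S_T$.

\begin{theorem}\label{thm:upper}
The algorithm solves admission with margin $\epsilon$, and when it accepts, its output is a policy that meets all demands. In both models its cost is
\[
O\big(\epsilon^{-2}N\log^2N\cdot\ORS(2N,\epsilon/8)\big).
\]
\fin
\end{theorem}
\begin{IEEEproof}
Since $\cC(G)\subseteq\cC(H)$, a rejection proves that $\mathbf x'\notin\cC(G)$. Every pair in $S_j$ was tested, and a conflict would have used up the tokens of one of its links. Hence $S_j$ is independent in $G$. All tokens of $S\setminus S_j$ are matched, so $w(S\setminus S_j)\le\epsilon/2$.

The numbers $g_{jl}=x'_l-1\{l\in S_j\}$ thus lie in $[-1,1]$ and satisfy $\sum_lw_lg_{jl}\le\epsilon/2$. Hoeffding's lemma gives
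\[
\ln\sum_lw_le^{\epsilon g_{jl}/2}\le\epsilon^2/4+\epsilon^2/8.
\]
Summing over the phases, the left sides telescope, and for every $l$ we get $\frac\epsilon2\sum_jg_{jl}\le\ln N+3\epsilon^2T/8\le\epsilon^2T/2$. Link $l$ is therefore served at rate at least $x'_l-\epsilon=x_l$.

Now fix a phase. It has at most $2N$ tokens. From each repetition but the last, keep $\lceil\epsilon N/4\rceil$ of the matched pairs. The conflicts behind these pairs are added to $H$, so no later set $S$ contains both ends of any of them. The phase thus has at most $\ORS(2N,\epsilon/8)+1$ repetitions.

A repetition finds at most $N$ conflicts, since each uses up the tokens of some link. In the collision model we test a pair by letting it transmit alone, so a repetition costs at most $2N$. In the broadcast model the links of $S$ take turns naming the neighbors with which they match tokens, which costs $O(N\log N)$ bits.
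\end{IEEEproof}

\subsection{A Converse}

Theorem~\ref{thm:upper} shows that hard instances give rise to dense ordered Ruzsa--Szemer\'edi graphs. In the other direction, every dense Ruzsa--Szemer\'edi graph gives a hard instance.

\begin{lemma}\label{lem:rs}
There is an absolute integer $\kappa\ge1$ such that, whenever $1\le t\le\min\{N,\RS(N,\gamma)\}$, there is an $(M,O(1),2,t^\kappa,1-12\eta)$-template with $N^\kappa\le M=O(N^\kappa)$, where $1/\eta$ is an integer of size $O(\gamma^{-\kappa})$.
\fin
\end{lemma}

The proof is in Appendix~\ref{app:rs}. It is the only place where we use the PCP theorem.

\begin{theorem}\label{thm:rs}
There is an absolute constant $C$ with the following property. If
\[
(\gamma^{-1}\log_2N)^C\le t\le\min\{N,\RS(N,\gamma)\},
\]
then for some $n$ with $N^\kappa\le n\le\gamma^{-C}N^\kappa$, in both models,
\[
\mathrm{Cost}(n,\gamma^C)\ge(Nt)^\kappa\,(\gamma/\log_2N)^C.
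\]
This holds with all demands at least $\gamma^C$.
\fin
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:transfer} to the template of Lemma~\ref{lem:rs}, for which $\Phi\le(\gamma^{-1}\log_2N)^{O(1)}$. Let link $0$ request $x_0=(1-8\eta)/2$, and put $\epsilon=\eta\bar x\le\eta/2$.

In a full graph, granting the request leaves the incumbents an average rate of at most
\[
(1+8\eta)\frac{1-11\eta}{1-\eta}\,\bar x\le(1+8\eta)(1-10\eta)\bar x<\bar x,
\]
so it must be rejected. In a light graph, giving rate $x_0+\epsilon$ to link $0$ leaves a fraction at least $(1+7\eta)/2$ of the slots. These give each incumbent $(1+7\eta)(1-2\eta)\bar x\ge\bar x+\epsilon$, so the request must be accepted.

Admission with any margin up to $\epsilon$ therefore distinguishes the families. The stated bounds follow from Lemma~\ref{lem:transfer} when $C$ is large.
\end{IEEEproof}

\begin{corollary}\label{cor:exponent}
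In both models,
\begin{multline*}
\sup_{\epsilon>0}\limsup_{n\to\infty}\frac{\log\mathrm{Cost}(n,\epsilon)}{\log n}\\
=1+\sup_{\gamma>0}\limsup_{N\to\infty}\frac{\log\RS(N,\gamma)}{\log N}.
\end{multline*}
Moreover, for some fixed $\epsilon>0$ and infinitely many $n$, $\mathrm{Cost}(n,\epsilon)\ge n^{1+\Omega(1/\log\log n)}$, even with all demands at least $\epsilon$.
\fin
\end{corollary}
\begin{IEEEproof}
Let $\theta\le1$ be the supremum on the right. Pratt \cite[Lemma 2.1]{Pra} proved that $\RS(N^k,\gamma^k)\ge\ORS(N,\gamma)^{k-1}/k$ for all $k$. Hence $\ORS(N,\gamma)\le N^{\theta+o(1)}$ for fixed $\gamma$, and Theorem~\ref{thm:upper} gives the upper bound.

Fischer et al.\ \cite{FLN} proved that $\RS(N,\gamma)\ge N^{\Omega(1/\log\log N)}$ for some fixed $\gamma>0$ and infinitely many $N$. With Theorem~\ref{thm:rs} this gives the last claim, and also the lower bound when $\theta=0$. If $\theta>0$, take any $0<\theta'<\theta$. For some fixed $\gamma$ and infinitely many $N$ we can apply Theorem~\ref{thm:rs} with $t=\lceil N^{\theta'}\rceil$, which gives cost $n^{1+\theta'-o(1)}$.
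\end{IEEEproof}

The cost is already close to quadratic when the margin is the reciprocal of a polylogarithm.

\begin{corollary}
For every $\delta>0$ there is $c$ such that, for infinitely many $n$ and in both models, admission with margin $(\log n)^{-c}$ costs at least $n^{2-\delta}$, even with all demands at least $(\log n)^{-c}$.
\fin
\end{corollary}
\begin{IEEEproof}
We use the classical construction of \cite{Beh,RSz}. Fix an integer $a>1/\delta$, let $d$ be large, and put $m=d^a$ and $D=dm$. Some sphere centered at the origin contains a set $X$ of at least $D^d/(dD^2)$ points of $[D]^d$, where $[D]=\{1,\dots,D\}$. Between two copies of $[D+2m]^d$, take for each $i\in[m]^d$ the matching $\{(x+i,x+2i):x\in X\}$.

If the edge $(x+j,x+2j)$ has both ends in matching $i$, then $x$, $x+(j-i)$ and $x+2(j-i)$ all lie on the sphere, so $j=i$. We obtain a Ruzsa--Szemer\'edi graph with $N\le15D^d$, $\gamma=1/(15dD^2)\ge(\log N)^{-O(a)}$ and $t=m^d=N^{a/(a+1)-o(1)}$. Now apply Theorem~\ref{thm:rs}.
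\end{IEEEproof}

\section{Conclusions}

On general conflict graphs, even a very rough admission decision can cost almost as much communication, and almost as many collisions, as learning the capacity region. A scheme that avoids this cost must restrict the interference pattern or rely on a component that has already paid it, such as a max-weight scheduler that knows the graph. For small fixed margins, the exponent of the cost is given by Ruzsa--Szemer\'edi density. We have not determined that density. Nor have we determined the number of slots needed at a fixed margin when the only feedback is success or failure.

\appendices

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Set
\begin{gather*}
P=(512/\eta)^2,\qquad V=\eta PM/16=32\sqrt P\,M,\\
q=(3/\eta)^2,\qquad k=\Lambda q^4/\eta,\\
K=\lceil8k\eta^{-2}\ln(kPM)\rceil.
\end{gather*}
All five are integers. Since $1/\eta\ge12$, we have $P,q,k\le(\Lambda/\eta)^{O(1)}$ and $K\le\Phi^{O(1)}$. These exponents are absolute, and $C_0$ is chosen much larger.

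There are $P$ \emph{regions}. A \emph{site} is a pair consisting of a region and a position, so there are $PM$ sites. A \emph{table} $c$ has $t$ \emph{columns} $c_1,\dots,c_t$, each of which assigns an element of $\Z_q$ to every site. Player $j$ holds the entries of all columns at the sites of region $j$.

We prove three auxiliary lemmas about tables and then turn tables into networks.

\begin{lemma}\label{lem:code}
One can assign to each site four out of $4V$ variables so that the following holds. For $y\in\Z_q^{4V}$, let $\phi(y)$ be the column whose entry at a site is the sum of its four variables. If $y$ is uniform, then any $4M$ entries of $\phi(y)$ are independent and uniform.
\fin
\end{lemma}
\begin{IEEEproof}
Split the variables into four blocks of size $V$, and let each site choose one variable from each block, uniformly and independently. Fix $j\le4M$ sites. If no variable of a given block is chosen by exactly one of them, then at least $j/2$ of their choices repeat an earlier choice. This has probability at most $2^j(j/V)^{j/2}$. The probability that it happens in all four blocks, for some set of $j$ sites, is at most
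\[
\Big(\frac{ePM}j\Big)^j16^j\Big(\frac jV\Big)^{2j}=\Big(\frac{16ePMj}{V^2}\Big)^j\le4^{-j}.
\]
The sum over $j\ge1$ is less than one. So for some choice, every nonempty set of at most $4M$ sites has a member with a variable that no other member uses. The entry at that member is uniform given the entries at the others. Removing the member and repeating proves the lemma.
\end{IEEEproof}

Fix such a map $\phi$ and let $Y=\phi(y)$ with $y$ uniform. \emph{Mark} each site independently with probability $\eta$, and obtain $\tilde Y$ from $Y$ by replacing the marked entries with fresh uniform values. Let $\tilde Y_j\in\Z_q^M$ be the part of $\tilde Y$ in region $j$. Norms and expectations of functions are taken under the uniform distribution unless an argument is shown.

\begin{lemma}[after \cite{HLV,FK}]\label{lem:noise}
For all functions $f_1,\dots,f_P:\Z_q^M\to[0,1]$,
\[
\Big|\E\prod_jf_j(\tilde Y_j)-\prod_j\E f_j\Big|\le P(1-\eta)^M.
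\]
\fin
\end{lemma}
\begin{IEEEproof}
Expand functions in the characters of $\Z_q^{PM}$. The degree of a character is the number of entries on which it depends. Let $L_j$ be the part of $f_1\cdots f_j$ of degree less than $M$, with $L_0=1$, and let $H_j=L_{j-1}f_j-L_j$.

Degrees add across regions, so $H_j$ is the part of $L_{j-1}f_j$ of degree at least $M$. Its degree is less than $2M$, and $\|H_j\|_2\le1$. Telescoping gives
\[
f_1\cdots f_P=L_P+\sum_jH_jf_{j+1}\cdots f_P.
\]
Any $4M$ entries of $\tilde Y$ are independent and uniform, so $\E L_P(\tilde Y)=\prod_j\E f_j$.

Let $\bar H_j$ be $H_j$ with each character of degree $r$ multiplied by $(1-\eta)^r$, so that $\E[H_j(\tilde Y)\mid Y]=\bar H_j(Y)$. Given $Y$, the regions are independent. The expectation of the $j$th summand at $\tilde Y$ is therefore at most $\E|\bar H_j(Y)|$ in absolute value. Since $|\bar H_j|^2$ has degree less than $4M$,
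\[
\E|\bar H_j(Y)|^2=\|\bar H_j\|_2^2\le(1-\eta)^{2M}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

A \emph{planting} chooses an index $i$ uniformly and overwrites column $c_i$ with a fresh copy of $\tilde Y$.

\begin{lemma}\label{lem:hidden}
Consider a deterministic protocol in which the $P$ players write at most $R$ bits. The total variation distance between its transcript on a uniform table and its transcript on a uniform table after $K$ independent plantings is at most
\begin{equation}\label{eq:tv}
K\left(\frac{P(R/t+P)}{\eta M}+P(2/e)^{\eta M}\right).
\end{equation}
\fin
\end{lemma}
\begin{IEEEproof}
First let $K=1$. Write $p(\tau)$ for the probability of transcript $\tau$ on a uniform table, and $p_i(\tau)$ for its probability when column $i$ is planted. Fix $\tau$ with $p(\tau)>0$. The tables that produce $\tau$ form a product set across the players. For a uniform table, their inputs thus remain independent given $\tau$.

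Let $\mu_{ij}$ be the conditional density of the part of $c_i$ in region $j$, relative to the uniform distribution, and let $D_{ij}=\E[\mu_{ij}\log_2\mu_{ij}]\ge0$. Subadditivity of entropy and Bayes' rule give
\begin{equation}\label{eq:bayes}
\sum_{i,j}D_{ij}\le\log_2\frac1{p(\tau)},\qquad\frac{p_i(\tau)}{p(\tau)}=\E\prod_j\mu_{ij}(\tilde Y_j).
\end{equation}

Put $\lambda=\eta M/P$ and $\bar\mu_{ij}=\mu_{ij}1\{\mu_{ij}\le2^\lambda\}$. Since $u\log_2u\ge-1$ for $u\ge0$, we have $1-\E\bar\mu_{ij}\le(D_{ij}+1)/\lambda$. Apply Lemma~\ref{lem:noise} to the functions $2^{-\lambda}\bar\mu_{ij}$. As $2^{\lambda P}(1-\eta)^M\le(2/e)^{\eta M}$, we obtain
\[
1-\frac{p_i(\tau)}{p(\tau)}\le\sum_j\frac{D_{ij}+1}\lambda+P(2/e)^{\eta M}.
\]
Averaging over $i$ and using \eqref{eq:bayes},
\begin{multline*}
\Big(p(\tau)-\frac1t\sum_ip_i(\tau)\Big)^+\\
\le p(\tau)\Big(\frac{t^{-1}\log_2(1/p(\tau))+P}\lambda+P(2/e)^{\eta M}\Big).
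\end{multline*}
The transcript has entropy at most $R$, so summing over $\tau$ proves the case $K=1$.

To compare $r+1$ plantings with $r$ plantings, fix the indices and columns written by the last $r$. Each player can perform these overwrites on its own input before the protocol starts. The result is again a protocol with $R$ bits, to which the case $K=1$ applies. Averaging over the fixed plantings and summing over $r=0,\dots,K-1$ gives \eqref{eq:tv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:transfer}]

\emph{The network.} A \emph{type} consists of a site, a label of its position, and values for the four variables of the site. It determines a state of the template. A type \emph{agrees with} column $c_i$ if the sum of its four values is the entry of $c_i$ at its site. Given a table $c$, two distinct types conflict in either of these cases:
\begin{enumerate}
\item[(a)] their states are adjacent in $F$, or they give different values to a common variable;
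\item[(b)] they lie in the same region, their states form a pair of some $E_i$, and at least one of them does not agree with $c_i$.
\end{enumerate}
Distinct types at the same site conflict by (a).

Let $W(i,y)$ be the set of types whose state is in $A_i$ and whose values are given by $y$. It has one type at each site. Let $\pi(w)$ be the probability that $w\in W(i,y)$ when $i$ and $y$ are uniform and independent.

The graph $G(c)$ has $n_w=\lfloor k\pi(w)\rfloor$ incumbents of type $w$. Two incumbents conflict if their types are equal or conflict, and link $0$ conflicts with all incumbents. We have $\sum_w\pi(w)=PM$, and there are at most $\Lambda q^4PM=\eta kPM$ types. Hence
\begin{equation}\label{eq:n}
(1-\eta)kPM\le n\le kPM.
\end{equation}
The set of links does not depend on $c$. The neighbors of a link in region $j$ depend only on the input of player $j$.

\emph{The public policy.} Choose $i$, $y$ and a layer uniformly and independently. For each type $w\in W(i,y)$ in that layer with $n_w\ge1$, activate one of its links uniformly at random. Rule (a) never applies within $W(i,y)$, and rule (b) never applies within a layer, so this policy is valid for every table. A link of type $w$ gets rate $\pi(w)/(sn_w)\ge1/(sk)$. We set $\bar x=1/(sk)$.

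Call $G(c)$ full if it has property 2 of the lemma, and light if it has property 3. No graph is both, since $\beta\le1-12\eta$.

\emph{Uniform tables give full graphs.} Let $c$ be uniform and put $r=\eta PM$. For fixed $i$ and $y$, the probability that $c_i$ and $\phi(y)$ coincide at $r$ or more sites is at most
\[
\binom{PM}rq^{-r}\le\Big(\frac e{\eta q}\Big)^r\le q^{-r/2}.
\]
There are $tq^{4V}=tq^{r/4}$ choices of $(i,y)$. With probability at least $1-tq^{-r/4}\ge0.99$, this happens for none of them.

Suppose so, and let $S$ be an independent set of incumbents. Its members lie at distinct sites. By (a), their values extend to a single $y$, and their states form an independent set $A$ of $F$. Let $i$ be the index that (T2) provides for $A$. Fewer than $\eta PM$ members of $S$ agree with $c_i$. Within one region the remaining members have distinct states, and by (b) these states contain no pair from $E_i$. So there are at most $\beta M$ of them. By \eqref{eq:n},
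\[
|S|\le(\beta+\eta)PM\le\frac{s(\beta+\eta)}{1-\eta}\,n\bar x.
\]

\emph{Planted tables give light graphs.} Apply $K$ independent plantings to a uniform table. To a planting with index $i$ and assignment $y$, associate the set of types in $W(i,y)$ at unmarked sites. With probability at least $1-K^2/t$, the $K$ indices are distinct. In that case all types of an associated set agree with the final column $c_i$, so by (T1) no two of them conflict.

A type with $n_w\ge1$ has $\pi(w)\ge1/k$. It lies in each associated set independently with probability $(1-\eta)\pi(w)$. By the Chernoff bound, it lies in fewer than $(1-\eta)^2\pi(w)K$ of them with probability at most
\[
\exp\big(-\eta^2(1-\eta)K/(2k)\big)\le(kPM)^{-2}.
\]
With probability at least $0.99$, the indices are distinct and no such type falls short. Then choose one of the $K$ sets uniformly, and activate one random link of each of its types that has links. Every incumbent gets rate at least $(1-\eta)^2/k\ge(1-2\eta)s\bar x$.

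\emph{Cost in the broadcast model.} Take a protocol of cost $R$ that accepts light graphs and rejects full ones. On any other graph $G(c)$, stop it after $R$ bits. The players can simulate it, each acting for the links of its region, since the neighbors of link $0$ are public.

The acceptance probabilities on planted and on uniform tables differ by at least $0.99\cdot\frac23-(\frac13+0.01)>0.3$. Fixing the randomness shows that \eqref{eq:tv} exceeds $0.3$. Because $M\ge\Phi^{C_0}$, the terms of \eqref{eq:tv} that do not involve $R$ add up to less than $0.05$. Therefore
\begin{equation}\label{eq:R}
R\ge\frac{\eta Mt}{4KP}.
\end{equation}
This bound holds for every protocol among the $P$ players that distinguishes the families.

\emph{Cost in the collision model.} Take a controller of cost $X$, and let the players share its randomness. They keep a common subgraph $H$ of $G=G(c)$. At first $H$ has the edges at link $0$, the edges between links of equal type, and the edges from rule (a). Every other edge of $G$ lies inside one region.

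In each round, all players consider the run that the controller would have if the conflict graph were $H$. Each player looks for the earliest successful transmission of this run that an edge of $G$ in its region would spoil. It announces such an edge, or says that there is none. The announced edges are added to $H$. If none is announced, the run on $H$ equals the run on $G$, and the players output its decision.

Otherwise consider the first slot in which the outcomes of the two runs differ. The controller activates the same links there in both runs. Some announced edge explains a transmission in this slot that fails on $G$ but succeeded on $H$. In all later rounds, this failure and all earlier slots are predicted correctly. Each such round thus accounts for a different collision of the true run.

Hence $X+1$ rounds suffice on both families, and we stop after that many on any table. The players write $O((X+1)P\log n)$ bits. By \eqref{eq:R}, $X\ge Mt/\Phi^{C_0}$.
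\end{IEEEproof}

\section{Proof of Lemma \ref{lem:template}}\label{app:template}

\emph{Positions and indices.} Set
\[
s=2^\ell,\quad m=2^{\ell^2},\quad h=\ell^3,\quad d=\ell^4,\quad D=s^2dm,
\]
and choose a prime $p$ with $dD^2<p\le2dD^2$. The positions are the pairs $(a,u)\in[s]\times[D]^d$, where $a$ is the layer. The indices are the vectors $i\in\{0,\dots,m-1\}^d$. Thus $t=2^{\ell^6}$ and $t\le M=sD^d=2^{\ell^6+O(\ell^5)}$. For every position and index,
\begin{equation}\label{eq:range}
0\le\|u-ai\|^2\le dD^2<p.
\end{equation}
Give each position a \emph{tag} $z\in\F_p$, using no tag more than $2M/p$ times.

Split the $d$ coordinates into $h$ blocks of $\ell$. One block of an index takes $\ell\cdot\ell^2=h$ bits in binary. Indices therefore correspond bijectively to $h\times h$ matrices with entries in $\{0,1\}$, one row for each block. Let $\mathrm{dec}:\F_p^h\to\F_p^\ell$ be the linear map that recovers a block from its binary digits.

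Let $\bL(Z)=(L_1(Z),\dots,L_h(Z))^\top$ be the Lagrange basis over $\F_p$ for the nodes $1,\dots,h$. Its values at any $h$ distinct points are linearly independent. For a position $\xi=(a,u)$ with tag $z$, where $u$ has blocks $u^1,\dots,u^h$, and for $r\in\F_p^h$, define
\begin{align*}
f_\xi(Z,r)&=\Big\|\sum_{j=1}^hL_j(Z)u^j-a\,\mathrm{dec}(r)\Big\|^2,\\
g_\xi(r)&=\sum_{b=1}^hL_b(z)\,r_b(r_b-1).
\end{align*}
In the first formula $\|\cdot\|^2$ is the sum of squares over $\F_p$.

\emph{Labels and the graph $F$.} A label is a tuple $(r,v,Q_1,Q_2)$. Here $r,v\in\F_p^h$, and $Q_1,Q_2$ are polynomials over $\F_p$ of degree at most $2h-2$ with $Q_2(1)=\dots=Q_2(h)=0$. There are at most $p^{6h}=2^{O(\ell^5)}$ labels. The \emph{norm} of a label is $\sum_{j=1}^hQ_1(j)$, read as an integer in $[0,p)$.

Distinct states of one position are adjacent in $F$. Take states at distinct positions $\xi,\xi'$, with tags $z,z'$ and labels $(r,v,Q_1,Q_2)$ and $(r',v',Q_1',Q_2')$. They are adjacent unless
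\begin{gather}
\bL(z')^\top r=\bL(z)^\top v',\label{eq:share}\\
Q_1(z')=f_\xi(z',r'),\qquad Q_2(z')=g_\xi(r'),\label{eq:poly}
\end{gather}
and the same equations hold with the two states exchanged.

\emph{The sets $A_i$.} Let $B$ be the binary matrix of $i$. At position $\xi=(a,u)$ with tag $z$, the set $A_i$ uses the label
\begin{equation}\label{eq:honest}
\begin{gathered}
r=B^\top\bL(z),\qquad v=B\bL(z),\\
Q_1(Z)=f_\xi(Z,B^\top\bL(Z)),\quad Q_2(Z)=g_\xi(B^\top\bL(Z)).
\end{gathered}
\end{equation}
The degrees are at most $2h-2$. Since $B^\top\bL(j)$ is row $j$ of $B$, we have $Q_2(j)=0$ for $j\in[h]$. For the same reason, and by \eqref{eq:range}, the norm of this label is $\|u-ai\|^2$. Equations \eqref{eq:share} and \eqref{eq:poly} hold by substitution, so $A_i$ is independent in $F$.

\emph{The sets $E_i$.} States at $(a,u)$ and $(a',u')$ form a pair of $E_i$ if $a\ne a'$, if $u-ai=u'-a'i$, and if both labels have norm $\|u-ai\|^2$. The two positions determine $i$, so the sets $E_i$ are disjoint.

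\emph{Condition (T1).} Suppose that $A_i$ contains a pair of $E_j$, at positions $(a,u)$ and $(a',u')$. Put $x=u-aj=u'-a'j$. Comparing norms gives
\[
\|x+a(j-i)\|^2=\|x+a'(j-i)\|^2=\|x\|^2
\]
over the integers. The polynomial $\lambda\mapsto\|x+\lambda(j-i)\|^2$ has degree at most two and takes one value at the three distinct points $0,a,a'$. Its coefficient $\|j-i\|^2$ is therefore zero, so $j=i$.

\emph{Condition (T2).} Let $A$ be independent in $F$. If its states use fewer than $3h$ tags, then $|A|\le6hM/p\le\beta M$ and any index will do.

Otherwise choose a set $A^0\subset A$ of $h$ states with distinct tags, and let $A'=A\setminus A^0$. The states of $A'$ use at least $2h$ tags. There is a unique matrix $B\in\F_p^{h\times h}$ with $v'=B\bL(z')$ for every state of $A^0$. Applying \eqref{eq:share} against these $h$ states shows that every state of $A'$ has $r=B^\top\bL(z)$.

Next apply \eqref{eq:poly} to a state of $A'$ and to $2h-1$ other states of $A'$ with distinct tags. Its polynomials $Q_1,Q_2$ agree at $2h-1$ points with those that \eqref{eq:honest} defines from $B$, so they are equal to them. Since $Q_2(j)=0$,
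\[
\sum_bL_b(z)B_{jb}(B_{jb}-1)=0
\]
for all $j\in[h]$ and all tags $z$ used in $A'$. There are at least $h$ such tags, so every $B_{jb}$ is $0$ or $1$. Hence $B$ is the matrix of an index $i$, and a state of $A'$ at $(a,u)$ has norm $\|u-ai\|^2$.

Two distinct states of $A'$ with the same value of $u-ai$ lie in different layers and form a pair of $E_i$. The vector $u-ai$ takes at most $(D+sm)^d\le e^{1/s}D^d$ values. A subset of $A$ with no pair from $E_i$ therefore has at most
\[
h+e^{1/s}D^d\le(1+2/s)D^d=\beta M
\]
elements.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:rs}}\label{app:rs}

We use the PCP theorem in the form of an assignment tester \cite[Sec.~9]{Din}. It gives a constant $\rho>0$ and a finite alphabet with the following property. For every Boolean circuit there is a list of constraints, of length polynomial in the size of the circuit. Each constraint involves at most two variables, which are input bits or auxiliary variables over the alphabet. Every accepted input extends to an assignment that satisfies all constraints. An assignment whose input bits are at relative Hamming distance $\delta$ from the set of accepted inputs violates at least a fraction $\rho\delta$ of the constraints.

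Let $\mathcal M_1,\dots,\mathcal M_t$ be matchings on $[N]$ as in the definition of $\RS(N,\gamma)$, and let $\sigma^i\in\{0,1\}^N$ indicate the vertex set of $\mathcal M_i$. Since $t\le N$, a circuit of size $O(N^2)$ accepts exactly these strings. Its tester has at most $N^\kappa$ constraints, for an absolute integer $\kappa$. By repeating the list, we may assume that their number lies between $N^\kappa/2$ and $N^\kappa$. Take $\kappa$ copies of the tester on disjoint variables, with input strings $\sigma_1,\dots,\sigma_\kappa$.

The first layer has a position for each constraint of each copy, and a position for each tuple $u\in[N]^\kappa$. The second layer has another position for each tuple. Thus $N^\kappa\le M\le(\kappa+2)N^\kappa$. A label of a constraint is an assignment to its variables that satisfies it. A label of a tuple $u$ is any assignment to $\sigma_1(u_1),\dots,\sigma_\kappa(u_\kappa)$. Two states are adjacent in $F$ if they give different values to a common variable.

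The indices are the vectors $i\in[t]^\kappa$. To form $A_i$, set $\sigma_a=\sigma^{i_a}$ for each $a$, extend this to an assignment that satisfies all constraints, and read off the labels. The set $E_i$ pairs the all-ones state of $u$ in the first layer with the all-ones state of $v$ in the second whenever $\{u_a,v_a\}\in\mathcal M_{i_a}$ for all $a$.

The sets $E_i$ are disjoint because the matchings are. Each $E_i$ consists of at least $(\gamma N)^\kappa$ disjoint pairs, all contained in $A_i$. If $A_i$ contains a pair of $E_j$, then for each $a$ the vertex set of $\mathcal M_{i_a}$ contains an edge of $\mathcal M_{j_a}$. Hence $j=i$, which is (T1).

For (T2), let $A$ be independent in $F$. We may assume $|A|>(1-12\eta)M$, since otherwise any index will do. Extend the labels of $A$ to an assignment of all variables. A constraint can be violated only if its position is missing from $A$, so each copy of the tester has a fraction $O(\eta)$ of violated constraints. Each $\sigma_a$ therefore differs from some $\sigma^{i_a}$ in $O(\eta N)$ coordinates. This defines $i$.

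Each coordinate is read by $2N^{\kappa-1}$ tuple positions. So all but $O(\eta N^\kappa)$ tuple positions appear in $A$ with the label that they have in $A_i$. It follows that $A$ contains at least $(\gamma^\kappa-O(\eta))N^\kappa$ disjoint pairs of $E_i$, where the implied constants are absolute.

Take $1/\eta=\lceil C'\gamma^{-\kappa}\rceil$ with $C'$ a large absolute constant. The number of these pairs is then at least $12\eta M$. A subset of $A$ that contains none of them omits a state from each, so it has at most $(1-12\eta)M$ elements.\hfill$\blacksquare$

\end{document}
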